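# A Corrected Uniform Bahadur Representation for Nonparametric Censored Quantile Regression, with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Xia (2017) state a uniform linear Bahadur representation for the local polynomial quantile estimator with redistribution-of-mass weights. We show that their theorem is false as stated. The weights give the expected score a corner at the true quantile, and in an example meeting all their hypotheses the estimator has a non-normal limit. We prove a corrected representation, uniform in the covariate and the quantile level, in which one term is nonlinear. We assume somewhat more regularity than they do: bounded conditional densities with Hölder continuity in time, and smoothness in the covariate of both subdistribution functions of the observed time. The remainder has the classical order, with exponent 3/4, when the Hölder exponent is at least 1/2, the Kaplan-Meier bandwidth is at least of the order of the regression bandwidth, and smoothing in time is slight or absent. The proof uses only Bernstein's inequality, a resampling argument and convexity. It also shows that a continuous version of the weights restores linearity.

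*Key words and phrases.* Bahadur representation; convexity; counterexample; generalized Kaplan-Meier estimator; local polynomial smoothing; random censoring; redistribution of mass.

# 1 Introduction

Consider a response $T$, a censoring variable $C$ and a covariate $X\in R^p$, with $T$ and $C$ independent given $X$. The data are independent copies of
$$\xi=(Y,X,d),\qquad Y=\min(T,C),\qquad d=I(T\le C).$$
Write $F_0(\cdot|z)$ and $G(\cdot|z)$ for the distribution functions of $T$ and $C$ given $X=z$, and $f_0$ and $g$ for their densities. The target is the $\tau$th quantile $Q_\tau(z)$ of $F_0(\cdot|z)$, together with its derivatives.

For complete data, Chaudhuri (1991) gave a pointwise Bahadur representation of the local polynomial quantile estimator. Kong, Linton and Xia (2010) and Guerre and Sabbah (2012) gave uniform versions. Kong, Linton and Xia (2013) treated censoring by inverse probability weighting.

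Another treatment of censoring is Efron's (1967) redistribution of mass, brought to quantile regression by Portnoy (2003) and Wang and Wang (2009). An observation censored below the quantile keeps the weight $w=\{\tau-F_0(C|X)\}/\{1-F_0(C|X)\}$, and the rest of its mass moves to $+\infty$. All other observations have $w=1$. Kong and Xia (2017), hereafter KX, combine these weights with local polynomials and a Kaplan-Meier (K-M) estimate of $F_0$. Their Theorem 1 asserts a uniform linear representation of the resulting estimator.

That theorem cannot be proved as stated. Suppressing the conditioning on $X$, we have
$$E\{wI(Y\le q)\}-\tau=\{1-G(q)\}\{F_0(q)-\tau\}+(1-\tau)\{G(q)-G(Q_\tau)\}_+ .\tag{1}$$
Indeed, both sides tend to $-\tau$ as $q\to-\infty$. Both have derivative $f_0(1-G)+g(\tau-F_0)$ below $Q_\tau$ and $f_0(1-G)+g(1-F_0)$ above it. The slope therefore jumps by $(1-\tau)g(Q_\tau)$ at the quantile. KX use the left slope on both sides, as the display in their Remark 3 shows. The discrepancy is of first order.

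This paper does three things.

- Theorem 1 gives a correct uniform representation for the estimator of KX, under the assumptions of Section 3. It has their leading term and their matrix, but part of their correction term becomes a nonlinear function of the estimation error.
- Corollary 1 gives a linear representation in two cases: when $g$ vanishes at the quantiles, and when the jump in the weights is removed.
- Theorem 2 is a counterexample that satisfies every hypothesis of KX.

The main technical difficulty is that the K-M estimator enters an indicator function and is computed from the same sample. According to their main text, KX handle this by smoothing the estimator and using covering numbers of a class of smooth functions, in the manner of Chen, Linton and Van Keilegom (2003). We know of no other proof, and of no earlier correction.

Our argument is more direct. The estimated indicator can differ from the true one only for the few observations in a thin strip around the quantile. Redrawing those observations barely changes the K-M estimator, and makes it independent of them. Bernstein's inequality then applies as if the estimator were known. No entropy bound for smooth functions, U-process theory or description of the minimizers is needed.

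Several ingredients are borrowed. The redrawing argument is a relative of sample splitting (Schick, 1986) and of the use of stability in its place (Chen, Syrgkanis and Austern, 2022). Expansions of Beran's (1981) conditional K-M estimator go back to Dabrowska (1989) and González-Manteiga and Cadarso-Suárez (1994). We prove the one we need by the partition argument of Lo and Singh (1986). The convexity step is in the style of Pollard (1991) and Hjort and Pollard (1993). That unequal one-sided slopes give non-normal limits is well known for uncensored quantiles; see Knight (1998).

Sections 2 and 3 define the estimator and list the assumptions. Section 4 states the representation and Section 5 the counterexample. The Appendix contains all proofs.

# 2 The estimation method

Let $P_n$ denote the sample average. Let $P$ denote expectation over a new observation, with every estimated function held fixed.

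Let $\mu_n(u)$ be the vector of monomials of degree at most $k$ in $u/\delta_n$, starting with the constant 1. Let $\tilde\mu_n(u)$ be the corresponding vector of degree $\kappa_1$ in $u/h_n$. For kernels $K$ and $\tilde K$, put
$$a_x(z)=\delta_n^{-p}K\Big(\frac{z-x}{\delta_n}\Big)\mu_n(z-x),\qquad \tilde a_x(z)=h_n^{-p}\tilde K\Big(\frac{z-x}{h_n}\Big)\tilde\mu_n(z-x).$$
The Taylor polynomial of $Q_\tau$ at $x$, of degree $k$, is written $Q_{n\tau}(z,x)=\beta_{n\tau}(x)^\top\mu_n(z-x)$. This defines the parameter $\beta_{n\tau}(x)$.

With $e_1=(1,0,\dots,0)^\top$, the local polynomial weights and their population versions are
$$\hat B_z=e_1^\top\hat\Gamma_n(z)^{-1}\tilde a_z,\qquad B_z=e_1^\top\Gamma_n(z)^{-1}\tilde a_z,$$
where $\hat\Gamma_n(z)=P_n[\tilde a_z(X)\tilde\mu_n(X-z)^\top]$ and $\Gamma_n(z)=P[\tilde a_z(X)\tilde\mu_n(X-z)^\top]$. The K-M estimator and its smoothed version are
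$$\hat F_{KM}(t|z)=1-\prod_{j:\,Y_j\le t,\ d_j=1}\Big\{1-\frac{\hat B_z(X_j)}{\sum_i\hat B_z(X_i)I(Y_i\ge Y_j)}\Big\},$$
$$\hat F(t|z)=\int\hat F_{KM}(t+h_{1n}u|z)\bar K(u)\,du.$$
We allow $h_{1n}=0$, which means no smoothing.

Let $\omega_\tau(u)=(\tau-u)/(1-u)$ for $u<\tau$, and $\omega_\tau(u)=0$ otherwise. For a fixed $\lambda\in[0,1]$, define
$$w(\tau|\xi,F)=d+(1-d)\big[\omega_\tau\{F(Y|X)\}+\lambda I\{F(Y|X)>\tau\}\big].\tag{2}$$
The choice $\lambda=1$ gives the weights of KX. The choice $\lambda=0$ gives weights that are continuous in $F$. Put $\hat w_i=w(\tau|\xi_i,\hat F)\in[0,1]$. If $\hat F$ is undefined far in the right tail, any weight in $[0,1]$ may be used there.

The estimator $\hat\beta_{n\tau}(x)$ is any minimizer of the convex function
$$\frac1{n\delta_n^p}\sum_{i=1}^nK\Big(\frac{X_i-x}{\delta_n}\Big)\Big[\hat w_i\,\rho_\tau\{Y_i-\beta^\top\mu_n(X_i-x)\}-(1-\hat w_i)\,\tau\,\beta^\top\mu_n(X_i-x)\Big],\tag{3}$$
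where $\rho_\tau(u)=u\{\tau-I(u<0)\}$. Up to an additive constant and a positive factor, this is criterion (9) of KX with the redistributed mass at $+\infty$. Placing that mass at a finite point, a fixed distance above all the quantiles considered, changes nothing in the proofs.

# 3 Notations and assumptions

Fix $0<\tau^*<1/2$ and let $\mathcal I=[\tau^*,1-\tau^*]$. Put
$$H_j(t|z)=\Pr(Y\le t,\,d=j\,|\,X=z)\quad(j=0,1),\qquad R=(1-F_0)(1-G),$$
$$\tau_n=\Big(\frac{\log n}{n\delta_n^p}\Big)^{1/2},\qquad\tilde\tau_n=\Big(\frac{\log n}{nh_n^p}\Big)^{1/2},\qquad r_n=\tau_n+\tilde\tau_n+h_{1n}.$$

Let $\lfloor s\rfloor$ be the largest integer strictly below $s$. A function belongs to $\mathcal C^s_M(\mathcal D)$ if its derivatives up to order $\lfloor s\rfloor$ are bounded by $M$, and its Taylor polynomial of that degree at $x$ has error at most $M|z-x|^s$ at $z$, for all $x,z\in\mathcal D$. On a convex domain this follows from the usual Hölder condition. The letter $M$ denotes a generic constant.

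**[A1]** $X$ has a bounded density with compact support $\mathcal D$. The eigenvalues of $P[a_x(X)\mu_n(X-x)^\top]$ and $\Gamma_n(x)$ are bounded away from zero, uniformly in $x\in\mathcal D$ and large $n$.

**[A2]** $Q_\tau\in\mathcal C_M^{s_2}(\mathcal D)$ for all $\tau\in\mathcal I$, and $k=\lfloor s_2\rfloor$.

**[A3]** $K$ and $\tilde K$ are Lipschitz probability densities supported in $[-1,1]^p$. $\bar K$ is a symmetric probability density supported in $[-1,1]$.

**[A4]** $f_0$ and $g$ are bounded. Both $f_0(Q_\tau(z)|z)$ and $1-G(Q_\tau(z)|z)$ are bounded away from zero on $\mathcal D\times\mathcal I$. For some $\gamma\in(0,1/2]$ and $\eta>0$, $f_0(\cdot|z)$ and $g(\cdot|z)$ are Hölder continuous of order $\gamma$ on $[Q_{\tau^*}(z)-\eta,\ Q_{1-\tau^*}(z)+\eta]$, uniformly in $z$. If $h_{1n}>0$, this holds for $f_0$ on the whole line.

**[A5]** $H_0(t|\cdot)$ and $H_1(t|\cdot)$ belong to $\mathcal C_M^{s_3}(\mathcal D)$ for every $t$, and $\kappa_1=\lfloor s_3\rfloor$.

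**[A6]** $r_n\to0$, $\delta_n^{s_2}=O(\tau_n)$ and $h_n^{s_3}=O(\tilde\tau_n^{3/2})$.

Put $\bar t(z)=Q_{1-\tau^*}(z)+\eta$. As the densities are bounded, we may shrink $\eta$ so that $R(\bar t(z)+\eta|z)$ is bounded away from zero.

The bandwidth conditions in [A6] are among those of KX. Conditions [A1] and [A3] spell out the nonsingular design and compact kernels that their formulae use.

Conditions [A4] and [A5] ask for more than KX do. They impose smoothness in $z$ only on $F_0$, only between the two extreme quantiles, and they put no continuity condition on $g$. We need more because the K-M estimator smooths both $H_0$ and $H_1$ over the whole left tail, and because $g$ is evaluated at a point. On the other hand, we need no smoothness of $\bar K$ or of the density of $X$, and no condition linking $\delta_n$ to $h_n$.

# 4 Convergence rate and asymptotic representation

The influence function of the K-M estimator is
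$$\varphi(\xi,t,z)=\{1-F_0(t|z)\}\Big[\frac{I(Y\le t,\,d=1)}{R(Y|z)}-\int_{-\infty}^{\min(Y,t)}\frac{dH_1(s|z)}{R(s|z)^2}\Big].$$
Its local average is
$$L_n(t|z)=\frac1n\sum_{j=1}^nB_z(X_j)\big[\varphi(\xi_j,t,z)-E\{\varphi(\xi_j,t,z)|X_j\}\big].$$

**Lemma 1.** *Under [A1]–[A6], with probability one and uniformly in $z\in\mathcal D$ and $t,t'\le\bar t(z)$,*
$$L_n(t|z)=O(\tilde\tau_n),\qquad \hat F(t|z)-F_0(t|z)=L_n(t|z)+O(r_n^{1+\gamma}),\tag{4}$$
$$L_n(t'|z)-L_n(t|z)=O(r_n^{3/2})\quad\text{whenever }|t'-t|\le Mr_n.\tag{5}$$

In the following definitions the dependence on $(x,\tau)$ is suppressed. Put
$$\Delta_n(z)=Q_{n\tau}(z,x)-Q_\tau(z),\qquad \ell_n(z)=\frac{L_n(Q_\tau(z)|z)}{f_0(Q_\tau(z)|z)},$$
and
$$\begin{aligned}
\Sigma_n&=P\big[\{f_0(1-G)\}(Q_\tau(X)|X)\,a_x(X)\mu_n(X-x)^\top\big],\\
S_n&=\frac1n\sum_{i=1}^na_x(X_i)\big[w(\tau|\xi_i,F_0)I\{Y_i\le Q_{n\tau}(X_i,x)\}-\tau\big],\\
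N_n&=(1-\tau)P\Big[a_x(X)\int_{-\infty}^{Q_\tau(X)}\frac{L_n(t|X)}{1-F_0(t|X)}\,dG(t|X)\Big],\\
J_n(b)&=(1-\tau)P\Big[a_x(X)\,g(Q_\tau(X)|X)\Big\{\big(b^\top\mu_n(X-x)+\Delta_n(X)+\ell_n(X)\big)_+-\Delta_n(X)_+\Big\}\Big].
\end{aligned}$$
Both $S_n$ and $N_n$ are averages of independent terms. The function $J_n$ comes from the jump in the weights.

**Theorem 1.** *Suppose [A1]–[A6] hold and $\lambda\in[0,1]$. With probability one, for all large $n$ and all $(x,\tau)\in\mathcal D\times\mathcal I$, criterion (3) has a minimizer and the equation*
$$\Sigma_nb+\lambda J_n(b)=-S_n+N_n\tag{6}$$
*has a unique solution $b_n^*$. Uniformly in $(x,\tau)$ and in the choice of minimizer, $b_n^*=O(r_n)$ and*
$$\hat\beta_{n\tau}(x)-\beta_{n\tau}(x)=b_n^*+O(r_n^{1+\gamma}).$$
*Consequently, with the same uniformity,*
$$\hat\beta_{n\tau}(x)-\beta_{n\tau}(x)=-\Sigma_n^{-1}\Big\{S_n-N_n+\lambda J_n\big(\hat\beta_{n\tau}(x)-\beta_{n\tau}(x)\big)\Big\}+O(r_n^{1+\gamma}).\tag{7}$$

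The next result is immediate, since $\lambda J_n\equiv0$ in both of its cases.

**Corollary 1.** *Assume [A1]–[A6]. Suppose that $\lambda=0$, or that $g(Q_\tau(z)|z)=0$ on $\mathcal D\times\mathcal I$. Then, with probability one and uniformly on $\mathcal D\times\mathcal I$,*
$$\hat\beta_{n\tau}(x)-\beta_{n\tau}(x)=-\Sigma_n^{-1}(S_n-N_n)+O(r_n^{1+\gamma}).$$

**Remark 1.** In our notation, equation (17) of KX claims that for $\lambda=1$
$$\begin{aligned}\hat\beta_{n\tau}(x)-\beta_{n\tau}(x)={}&\Sigma_n^{-1}\Big\{S_n-N_n+(1-\tau)P\big[a_x(X)g(Q_\tau(X)|X)\ell_n(X)\big]\Big\}\\&+O_p\Big(\tau_n^{3/2}+\tau_n\big(\delta_n^{p\alpha}\log n/\tilde\tau_n^{1-\alpha}\big)^{-1/2}\Big).\end{aligned}\tag{8}$$
Here $\alpha=(p+1)/s_4$, and $s_4$ is the smoothness of $\bar K$. We have restored a factor $\delta_n^{-p}$ missing from their matrix. Their version of $L_n$ is not conditionally centred, and it replaces $\Gamma_n(z)$ by its limit at interior points.

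The overall sign in (8) is a slip. The substantive difference from (7) is that (8) has $\ell_n$ where $J_n$ has a difference of positive parts.

**Remark 2.** Suppose $\gamma=1/2$, $\delta_n=O(h_n)$ and $h_{1n}=O(\tau_n)$. Then our remainder is $O\{(\log n/(n\delta_n^p))^{3/4}\}$ almost surely. This is the first of the two remainder terms in (8), and the second is not needed. Outside this regime $r_n^{1+\gamma}$ can exceed the remainder in (8), and we do not claim their rate there.

# 5 A counterexample to the linear representation

Let $p=1$ and let $X$ be uniform on $[0,1]$. Let $T$ and $C$ be independent of each other and of $X$, each with density $te^{-t}$ for $t>0$. Let $K=\tilde K=\bar K$ be a symmetric $C^\infty$ density that is positive exactly on $(-1,1)$. Take
$$\lambda=1,\qquad k\in\{0,1\},\qquad\kappa_1=1,\qquad\delta_n=n^{-1/2},\qquad h_n=h_{1n}=n^{-1/3},\qquad\tau^*=1/4.$$
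Let $\hat Q$ be the first coordinate of $\hat\beta_{n\tau}(x)$ at $x=\tau=1/2$, and let $Q$ be the median of $T$.

**Theorem 2.** *This example satisfies [A1]–[A6] and all hypotheses of Theorem 1 of KX. There are variables $Z_n$, converging in law to $N(0,\sigma^2)$ with $\sigma>0$, such that*
$$n^{1/4}(\hat Q-Q)\le\min(Z_n,Z_n/2)+o_p(1),\tag{9}$$
*with equality when $k=0$. In particular, $n^{1/4}(\hat Q-Q)$ does not converge to any law symmetric about zero, and (8) is false with either overall sign.*

For $k=0$ the limit is a non-normal law with negative mean. Changing the constants in (8) therefore cannot repair it.

# Appendix: Proofs

Write $r=r_n$ and $\varepsilon=r^{1+\gamma}$, so that $r^{3/2}\le\varepsilon=o(r)$.

All $O(\cdot)$ bounds below have non-random constants and are uniform in the parameters involved. They hold for large $n$ on the intersection of the events supplied by Lemma A.1. That lemma is used $O(1/r)=O(n^{1/2})$ times, with common constants. The intersection thus fails with probability $O(n^{-5/2})$, and the Borel-Cantelli lemma gives the almost sure statements.

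## A.1 A uniform Bernstein bound

Call a uniformly bounded class of functions *small* if there are $n^{O(1)}$ pairs $(\phi_l,\chi_l)$ of uniformly bounded functions, with $P\chi_l=O(1/n)$, such that every member $\phi$ satisfies $|\phi-\phi_l|\le\chi_l$ for some $l$. Sums, products and absolute values of small classes are small. We use three examples.

1. A bounded family that is Lipschitz, with constant $n^{O(1)}$, in a bounded Euclidean parameter is small. Use a grid.
2. A bounded family $\phi_v$ that is monotone in a real parameter $v$ is small. Divide the line into $O(n)$ intervals on which $P\phi_v$ varies by at most $1/n$, and take the infimum and supremum of $\phi_v$ on each.
3. The indicators $I\{Y\le\beta^\top\mu_n(X-x)\}$, with $\beta$ bounded and $x\in\mathcal D$, form a small class. A grid of size $n^{O(1)}$ approximates the polynomial within $1/n$, and $Y$ has a bounded conditional density.

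**Lemma A.1.** *For a small class, with probability at least $1-n^{-3}$, every member satisfies*
$$|(P_n-P)\phi|\le M\Big\{\Big(\frac{P|\phi|\log n}{n}\Big)^{1/2}+\frac{\log n}{n}\Big\}.$$

*Proof.* Bernstein's inequality states that if $|\phi|\le c$, then $|(P_n-P)\phi|\le(2uP\phi^2/n)^{1/2}+2cu/(3n)$ with probability at least $1-2e^{-u}$. Apply it to every $\phi_l$ and $\chi_l$, with $u$ a large multiple of $\log n$. Then
$$|(P_n-P)(\phi-\phi_l)|\le(P_n+P)\chi_l=O(\log n/n),$$
and $P\phi_l^2\le MP|\phi|+O(1/n)$. ∎

The coordinates of $\delta_n^pa_x(X)$ form a small class by example 1. Hence, for $\phi$ in a small class,
$$|(P_n-P)(a_x\phi)|\le M\{\tau_n(P|a_x\phi|)^{1/2}+\tau_n^2\}.\tag{A.1}$$
The same holds for $|a_x|$. It also holds for $\tilde a_z$, $|\tilde a_z|$, $B_z$ and $\tilde a_z\tilde\mu_n^\top$, with $\tilde\tau_n$ in place of $\tau_n$. In particular,
$$(P_n+P)|a_x|=O(1),\qquad\hat\Gamma_n-\Gamma_n=O(\tilde\tau_n),\qquad P_n|\hat B_z|=O(1).$$

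## A.2 Proof of Lemma 1

Fix $z$, drop it from the notation where possible, and consider $t\le\bar t(z)+\eta$. Put
$$\hat H_j(t)=P_n[\hat B_zI(Y\le t,d=j)],\qquad V_j(t)=P_n\big[B_z\{I(Y\le t,d=j)-H_j(t|X)\}\big],$$
and $V=V_0+V_1$. Define a measure on the line by
$$\nu(\cdot)=P[|\tilde a_z|I(Y\in\cdot)]+\Pr(Y\in\cdot\,|X=z).$$
It has bounded mass and a bounded density. By (A.1) and example 2,
$$V_j=O(\tilde\tau_n),\qquad V_j(t')-V_j(t)=O\big(\tilde\tau_n\,\nu(t,t']^{1/2}+\tilde\tau_n^2\big).\tag{A.2}$$

The weights $\hat B_z$ reproduce polynomials of degree $\kappa_1$. So [A5] gives $P_n[\hat B_zH_j(t|X)]=H_j(t)+O(h_n^{s_3})$. In the remaining, centred part of $\hat H_j$, replacing $\hat\Gamma_n$ by $\Gamma_n$ costs $O(\tilde\tau_n^2)$. With $\hat R(t)=P_n[\hat B_zI(Y\ge t)]$, [A6] and (A.2) now give
$$\hat H_j=H_j+V_j+O(\tilde\tau_n^{3/2}),\qquad \frac1{\hat R}=\frac1R+\frac V{R^2}+O(\tilde\tau_n^{3/2}).\tag{A.3}$$

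Let $\hat\Lambda(t)=\int_{-\infty}^td\hat H_1/\hat R$ and $\Lambda(t)=\int_{-\infty}^tdH_1/R=-\log\{1-F_0(t)\}$. Since $\hat H_1$ has bounded total variation, (A.3) and an integration by parts yield
$$\hat\Lambda(t)-\Lambda(t)=\int_{-\infty}^t\frac{dV_1}R+\int_{-\infty}^t\frac{V}{R^2}\,dH_1+\int_{-\infty}^t\frac V{R^2}\,d(\hat H_1-H_1)+O(\tilde\tau_n^{3/2}).$$

To bound the last integral, cut its range into $O(1/\tilde\tau_n)$ intervals of $\nu$-mass at most $\tilde\tau_n$. By (A.2) and (A.3), on each interval both the oscillation of $V/R^2$ and the increment of $\hat H_1-H_1$ are $O(\tilde\tau_n^{3/2})$. Replacing $V/R^2$ by one of its values on each interval therefore costs $O(\tilde\tau_n^{3/2})$ in total. The resulting sum is $O(\tilde\tau_n^{-1}\cdot\tilde\tau_n\cdot\tilde\tau_n^{3/2})$. So the integral is $O(\tilde\tau_n^{3/2})$.

Almost surely there are no ties. The jumps of $\hat\Lambda$ are then $O(1/(nh_n^p))$, and their absolute sum is bounded. Hence $\log(1-\hat F_{KM})=-\hat\Lambda+O(\tilde\tau_n^2)$.

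The definition of $L_n$ and another integration by parts give
$$L_n(t)=\{1-F_0(t)\}\Big\{\frac{V_1(t)}{R(t)}-\int_{-\infty}^tV_1\,d\Big(\frac1R\Big)+\int_{-\infty}^t\frac V{R^2}\,dH_1\Big\}.\tag{A.4}$$
This is $1-F_0(t)$ times the first two integrals in the expansion of $\hat\Lambda-\Lambda$. Thus
$$\hat F_{KM}-F_0=L_n+O(\tilde\tau_n^{3/2}).$$

The functions $F_0$, $H_1$ and $1/R$ are Lipschitz and of bounded variation on the range considered. So (A.2) and (A.4) give $L_n=O(\tilde\tau_n)$ and (5). Finally, smoothing changes $F_0$ by $O(h_{1n}^{1+\gamma})$, because $\bar K$ is symmetric. It changes $L_n$ by $O(r^{3/2})$, by (5). This proves (4). ∎

## A.3 Redrawing a rare set

By Lemma 1 there is a constant $M_0$ such that $|\hat F-F_0|\le M_0r$ for $t\le\bar t(z)$. Attach to each observation an independent uniform label $U\in(0,1]$, and regard it as part of $\xi$.

**Lemma A.2.** *Let $W$ be a non-random set with $\Pr(\xi\in W|X)=O(r)$. There is a random function $F^W$ such that:*

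*(i) $|F^W-F_0|\le M_0r$ everywhere;*

*(ii) $F^W(t|z)=\hat F(t|z)+O(\varepsilon)$ for $t\le\bar t(z)$;*

*(iii) $F^W$ is independent of the record of which observations fall in $W$ and of their values.*

By (iii), we may apply (A.1) to functions that vanish off $W$ as though $F^W$ were non-random.

*Proof.* Let $P^*=P(\cdot|W^c)$, so that $P^*\le2P$ for large $n$. If $\xi_i\notin W$, put $\xi_i^*=\xi_i$. Otherwise let $\xi_i^*$ be a fresh draw from $P^*$. Whatever the record in (iii), the $\xi_i^*$ are conditionally i.i.d. with law $P^*$. They are therefore independent of that record.

For $\phi=B_z(X)\{I(Y\le t,d=j)-H_j(t|X)\}$, put
$$V_j^*(t|z)=\frac1n\sum_{i=1}^n\phi(\xi_i^*)-P^*\phi.$$
Since $P\phi=0$, the difference $V_j-V_j^*$ is the centred average of the i.i.d. terms $\phi(\xi_i)-\phi(\xi_i^*)$. These vanish unless $\xi_i\in W$, so
$$E|\phi(\xi_i)-\phi(\xi_i^*)|\le P(|\phi|I_W)+P(W)\,P^*|\phi|=O(r).$$
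After multiplication by $h_n^p$ they form a small class of functions of the pair $(\xi_i,\xi_i^*)$, because $P^*\le 2P$. Lemma A.1 gives
$$V_j-V_j^*=O(\tilde\tau_nr^{1/2}+\tilde\tau_n^2)=O(r^{3/2}).$$

Define $L_n^*$ by (A.4), with $V_j^*$ in place of $V_j$. Then $L_n^*-L_n=O(r^{3/2})$. For $t\le\bar t(z)$, let $F^W$ be $F_0+L_n^*$ truncated to $[F_0-M_0r,\,F_0+M_0r]$. Elsewhere let $F^W=F_0$. Truncation cannot increase the distance to $\hat F$, so (ii) follows from (4). ∎

## A.4 Expansion of the score

Fix a constant $M_1$ and let $|b|\le M_1r$. Write
$$q_0(z)=Q_{n\tau}(z,x),\qquad q(z)=q_0(z)+b^\top\mu_n(z-x).$$
Wherever $a_x(z)\ne0$, both $q_0(z)$ and $q(z)$ are $Q_\tau(z)+O(r)$, by [A2] and [A6]. In particular, both lie below $\bar t(z)$.

A subgradient of (3) at $\beta_{n\tau}(x)+b$ is
$$D_n(b)=P_n\big(a_x[w(\tau|\xi,\hat F)I\{Y\le q(X)\}-\tau]\big)=S_n+P_n(a_x\Xi),\tag{A.5}$$
where
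$$\Xi=w(\tau|\xi,\hat F)I\{Y\le q(X)\}-w(\tau|\xi,F_0)I\{Y\le q_0(X)\}.$$

**Proposition A.1.** $(P_n-P)(a_x\Xi)=O(\varepsilon)$.

*Proof.* By (2), $\Xi=\phi_1+\phi_2^{\hat F}+\lambda\phi_3^{\hat F}$. With $F$ and $F_0$ evaluated at $(Y|X)$, the three terms are
$$\begin{aligned}
\phi_1&=w(\tau|\xi,F_0)\,[I\{Y\le q(X)\}-I\{Y\le q_0(X)\}],\\
\phi_2^F&=(1-d)I\{Y\le q(X)\}\,\{\omega_\tau(F)-\omega_\tau(F_0)\},\\
\phi_3^F&=(1-d)I\{Y\le q(X)\}\,\{I(F>\tau)-I(F_0>\tau)\}.
\end{aligned}$$
For fixed $F$, examples 1–3 show that each ranges over a small class, with constants that do not depend on $F$.

*The first term.* We have $P|a_x\phi_1|=O(r)$, so (A.1) gives $(P_n-P)(a_x\phi_1)=O(r^{3/2})$.

*The Lipschitz term.* Let $m=\lceil1/r\rceil$, and partition the sample space into the sets $W_l=\{(l-1)/m<U\le l/m\}$, $l=1,\dots,m$. The function $\omega_\tau(u)$ is Lipschitz in $(\tau,u)\in\mathcal I\times R$. By Lemma A.2(ii), replacing $\hat F$ by $F^{W_l}$ on each $W_l$ costs $O(\varepsilon)(P_n+P)|a_x|=O(\varepsilon)$ in total.

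By Lemma A.2(i), the functions $r^{-1}\phi_2^{F^{W_l}}I_{W_l}$ are bounded. They form a small class by examples 1 and 3, and they vanish off $W_l$. So (A.1) bounds the contribution of $W_l$ by $O(r\cdot r^{3/2})$. The sum over the $m$ sets is $O(r^{3/2})$.

*The jump term.* Cover $\mathcal I$ by $O(1/r)$ intervals $[\tau_0,\tau_0+r]$ with $\tau_0\in\mathcal I$. For $\tau$ in one such interval, put
$$W=\{|F_0(Y|X)-\tau_0|\le(M_0+1)r\}.$$
By [A4], $f_0$ is bounded below near $Q_{\tau_0}(X)$. Hence $Y=Q_{\tau_0}(X)+O(r)$ on $W$, and $\Pr(W|X)=O(r)$. Both $a_x\phi_3^{\hat F}$ and $a_x\phi_3^{F^W}$ vanish off $W$. By Lemma A.2(ii),
$$|a_x(\phi_3^{\hat F}-\phi_3^{F^W})|\le|a_x|\psi,\qquad\psi=I_W\,I\{|F^W(Y|X)-\tau|\le M\varepsilon\}.$$
The functions $\psi$ form a small class by example 2. Applying (A.1) on $W$,
$$(P_n-P)(a_x\phi_3^{F^W})=O(r^{3/2}),\qquad(P_n-P)(|a_x|\psi)=O(r^{3/2}).$$

It remains to bound $P(|a_x|\psi)$. On $W$, (4), (5) and Lemma A.2(ii) give
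$$F^W(Y|X)=F_0(Y|X)+L_n(Q_{\tau_0}(X)|X)+O(\varepsilon).$$
Given $X$, the condition $\psi=1$ therefore confines $Y$ to an interval of length $O(\varepsilon)$. So $P(|a_x|\psi)=O(\varepsilon)$, which completes the proof. ∎

**Proposition A.2.** $P(a_x\Xi)=\Sigma_nb-N_n+\lambda J_n(b)+O(\varepsilon)$.

*Proof.* Condition on $X=z$ with $a_x(z)\neq0$. Drop $z$, and write $Q=Q_\tau(z)$. Uncensored and censored observations have subdensities $f_0(1-G)$ and $(1-F_0)g$.

Choose $M$ so large that the interval $[Q-Mr,\,Q+Mr]$ contains $q$, $q_0$ and $Q-\ell_n$, and that $\hat F$ and $F_0$ are both below $\tau$ to its left. We compute the three contributions to the conditional mean of $\Xi$.

The uncensored observations contribute
$$\int_{q_0}^qf_0(1-G)\,dt=f_0(Q)\{1-G(Q)\}(q-q_0)+O(\varepsilon).$$

Next consider the terms in $\omega_\tau$. On the interval, $\omega_\tau(\hat F)$ and $\omega_\tau(F_0)$ are $O(r)$, so the interval contributes $O(r^2)$. To its left, by (4),
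$$\omega_\tau(\hat F)-\omega_\tau(F_0)=-\frac{(1-\tau)(\hat F-F_0)}{(1-\hat F)(1-F_0)}=-\frac{(1-\tau)L_n}{(1-F_0)^2}+O(\varepsilon).$$
These terms therefore contribute
$$-(1-\tau)\int_{-\infty}^Q\frac{L_n}{1-F_0}\,dG+O(\varepsilon).$$

Finally, the indicators multiplying $\lambda$ vanish to the left of the interval. On the interval, Lemma 1 and [A4] give
$$\hat F(t)-\tau=f_0(Q)(t-Q+\ell_n)+O(\varepsilon),\qquad\{1-F_0(t)\}g(t)=(1-\tau)g(Q)+O(r^\gamma).$$
So $I\{\hat F(t)>\tau\}=I(t>Q-\ell_n)$ outside a set of length $O(\varepsilon)$. These terms contribute
$$\lambda(1-\tau)g(Q)\{(q-Q+\ell_n)_+-(q_0-Q)_+\}+O(\varepsilon).$$

Add the three contributions, multiply by $a_x(z)$ and integrate over $z$. ∎

## A.5 Proof of Theorem 1

Put $\Psi(b)=S_n-N_n+\Sigma_nb+\lambda J_n(b)$. Since $u_+$ is the derivative of the convex function $u_+^2/2$, and $Kg\ge0$, the map $J_n$ is the gradient of a convex function. By [A1] and [A4], the eigenvalues of $\Sigma_n$ are at least some $c>0$. Hence $\Psi$ is the gradient of a strongly convex function. It has a unique zero $b_n^*$, and
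$$(b-b_n^*)^\top\Psi(b)\ge c|b-b_n^*|^2\quad\text{for all }b.\tag{A.6}$$

By (1) at $q=Q_\tau$, where the value of $\lambda$ is immaterial, $E[w(\tau|\xi,F_0)I\{Y\le Q_\tau(X)\}|X]=\tau$. So $S_n$ has mean $O(\delta_n^{s_2})$, and (A.1) gives $S_n=O(\tau_n)$. By Lemma 1, $N_n$ and $J_n(0)$ are $O(\tilde\tau_n)$. Taking $b=0$ in (A.6) yields $|b_n^*|\le M_2r$, where $M_2$ does not depend on $M_1$.

Now take $M_1=M_2+1$. By (A.5) and the two propositions, there is a constant $M_3$ such that
$$|D_n(b)-\Psi(b)|\le M_3\varepsilon\quad\text{for }|b|\le M_1r.$$
Since $\varepsilon=o(r)$, this applies on the sphere $|b-b_n^*|=2M_3\varepsilon/c$. On that sphere, (A.6) gives
$$(b-b_n^*)^\top D_n(b)\ge|b-b_n^*|\,(2M_3\varepsilon-M_3\varepsilon)>0.$$

Because $D_n(b)$ is a subgradient, the convex criterion (3) is strictly larger at every point beyond $b$ on the ray from $b_n^*$ than it is at $b$. Its minimum is therefore attained, and every minimizer lies within $O(\varepsilon)$ of $\beta_{n\tau}(x)+b_n^*$. Equation (7) follows because $J_n$ is Lipschitz with a bounded constant. ∎

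## A.6 Proof of Theorem 2

*The hypotheses.* Neither $F_0$ nor $G$ depends on $z$. The common density of $T$ and $C$ is Lipschitz on the line and positive on $(0,\infty)$. All smoothness and positivity conditions therefore hold, both ours and those of KX, with $s_1=1$, $s_2=k+1$, $s_3=2$, $s_4=20$ and $\gamma=1/2$. Then $\alpha=1/10$, and
$$\tau_n=n^{-1/4}(\log n)^{1/2},\qquad\tilde\tau_n=n^{-1/3}(\log n)^{1/2}.$$
The bandwidth conditions of KX require boundedness of
$$\frac{nh_n^{1+4s_3/3}}{\log n},\qquad\frac{h_{1n}^2}{h_n^{s_3}},\qquad\frac{\delta_n^{s_2}}{\tau_n},\qquad\frac{\tilde\tau_n^{1-\alpha}}{\delta_n^{2\alpha}\log n}.$$
The second equals 1 and the others tend to zero. So their conditions hold, and so does [A6]. Up to logarithmic factors, the remainders in (7) and (8) are both $n^{-3/8}$. In particular, both are $o_p(n^{-1/4})$.

*The limit.* Here $\Delta_n=0$, while $N_n$ and $\ell_n$ are $O(\tilde\tau_n)=o(n^{-1/4})$. Also
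$$f_0(Q)\{1-G(Q)\}=(1-\tau)g(Q)=c_0,\qquad\text{where }c_0=f_0(Q)/2.$$
As $K$ is symmetric, $\Sigma_n$ is diagonal, with first entry $c_0$. Define
$$Z_n=-\frac{n^{1/4}e_1^\top S_n}{c_0}=-\frac{n^{-1/4}}{c_0}\sum_{i=1}^nK\Big(\frac{X_i-1/2}{\delta_n}\Big)\big[w(\tau|\xi_i,F_0)I(Y_i\le Q)-\tau\big].$$
The bracketed variables are i.i.d., bounded, centred, non-degenerate and independent of the $X_i$. Since $n\delta_n=n^{1/2}$, Lindeberg's theorem shows that $Z_n$ converges in law to some $Z\sim N(0,\sigma^2)$ with $\sigma>0$.

Let $u_0=n^{1/4}(\hat Q-Q)$. Let $u_1$ be $n^{1/4}$ times the second coordinate of $\hat\beta_{n\tau}(x)-\beta_{n\tau}(x)$ if $k=1$, and $u_1=0$ if $k=0$. The first coordinate of (7) reads
$$u_0+\int K(v)(u_0+u_1v)_+\,dv=Z_n+o_p(1).$$
By Jensen's inequality the integral is at least $(u_0)_+$, with equality if $k=0$. The inverse of $u\mapsto u+u_+$ is the increasing Lipschitz map $z\mapsto\min(z,z/2)$. This proves (9).

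*The contradiction.* For every $y>0$, (9) implies
$$\limsup_n\Pr(u_0>y)\le\Pr(Z>2y)<\Pr(Z<-y)\le\liminf_n\Pr(u_0<-y).$$
So $u_0$ has no limit law symmetric about zero.

Near $z=1/2$, the version of $L_n$ used by KX coincides with ours, because the design is uniform and $E\{\varphi(\xi,t,z)|X\}=0$. Thus (8) would give $u_0=-Z_n+o_p(1)$, or $u_0=Z_n+o_p(1)$ with its sign reversed. Either would make the limit a centred normal law, which is impossible. ∎
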